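# The Memory Penalty Is Paid Once: Sum Rules for the Generalization Gap of Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic bounds for next-token prediction on Markovian data multiply a complexity term by a mixing time, at every context length. We ask how the actual costs of temporal dependence at different context lengths are related, and show that they obey sum rules. With $n$ training tokens, the *memory penalty* is the $1/n$ coefficient of the expected generalization gap, minus its value for independently drawn windows. For count-based predictors, the penalties at all context lengths add up to a constant that depends only on how the source continues periodic text. For a Markov source it equals $2\sum_{\lambda\ne1}\lambda/(1-\lambda)$, summed over the transition eigenvalues, so each slow mode is charged exactly once. The identity extends to infinite memory under a decay condition, and the total can be infinite just outside that condition. The penalty can be distributed over finitely many context lengths in any nonnegative pattern. For arbitrary algorithms on finite-state sources, we prove finite-sample mutual-information bounds in which mixing enters additively, through one budget shared by all context lengths. For linear prediction of a Gaussian series, the total penalty is the squared $H^1$ seminorm of the log-spectrum plus an explicit linear term. This is a counterpart, for the generalization gap, of the strong Szegő theorem.

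**Index Terms.** Next-token prediction, generalization gap, context length, Markov processes, sum rules, mutual information.

## I. Introduction

Next-token prediction (NTP) learns from windows cut out of long trajectories, so its training examples are dependent. Kavian, Zaidi and Sefidgaran [1] quantify this dependence for a model $W$ with context length $\rho$, trained on a set $\mathbf S$ of $N$ trajectories of length $T$. For logits bounded by $B$ and a dictionary of size $d$, their Lemma 1 gives

$$\mathbb E[\mathrm{gen}(\mathbf S,W)]\le(2B+\log d)\sqrt{\frac{\tilde\tau_{\min}\,I(\mathbf S;W)}{2NT}},\tag{1}$$

where $\tilde\tau_{\min}$ measures the mixing time of the last $\rho$ tokens. They interpret the mixing factor as a memory penalty. They also plot the gap against $\rho$ for text and for an hourly time series, and find that it generally rises.

The bound (1) charges the penalty at every context length. Temporal dependence, however, is also what the predictor learns. Consider a two-state chain with second eigenvalue $\lambda$ close to one. A model with no context has asymptotic gap $\frac{1+\lambda}{1-\lambda}\cdot\frac1{NT}$. With one token of context the gap is $2/(NT)$, however slowly the chain mixes. This suggests looking at the whole curve of gap against context length: *is the cost of temporal dependence incurred anew at each context length, or is there a fixed total that the context lengths share?*

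Existing guarantees do not compare context lengths in this way. The mutual-information method [2], [3], combined with concentration for Markov chains [4], gives (1) and its federated extension [5]. Blocking [6] produces a similar factor. For Markov sources, Yüksel and Flammarion [7] obtain out-of-sample bounds with a term that depends on mixing. Well-specified long-context linear systems can be learned at the independent-sample rate up to logarithms [8]. For the square loss, a long-run variance can replace the mixing time in the leading term [9]. Recent excess-risk bounds for Transformers count independent documents [10].

At one fixed model order, the first-order gap is classical. It is given by the formulas of Akaike and Takeuchi [11], [12], and autoregressions of the wrong order are treated in [13]. The factors $(1+\lambda)/(1-\lambda)$ appear in chi-square corrections for reversible chains [14]. Differencing chi-square statistics of consecutive block lengths goes back to Good [15]. The finite-order case of our first identity is a short step from these facts.

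Sums over context lengths are known for the optimal *test loss*. The area between that curve and its limit is the excess entropy [16], an idea used in [17] to show that short contexts predict hidden Markov sources well. For Gaussian series, the same area is given by the strong Szegő theorem [18]. We are not aware of a corresponding law for the generalization gap. We prove four results.

*First*, for count-based predictors we evaluate the sum of the memory penalties over all context lengths (Theorem 1). The answer involves the periodic-orbit sums of thermodynamic formalism [19]. It holds for sources of infinite memory under a summability condition, and a copying source just outside this condition has infinite total penalty.

*Second*, every finitely supported nonnegative sequence is the penalty sequence of some Markov source (Theorem 2). The source's eigenvalues fix the total, but they do not say where it is paid.

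*Third*, we give finite-sample bounds for every algorithm and architecture (Theorem 3). The product of mixing time and information in (1) becomes a sum, and the mixing terms at different context lengths draw on one budget.

*Fourth*, we prove a sum rule for linear prediction of Gaussian series (Theorem 4).

We assume stationarity throughout. The exact identities concern the $1/(NT)$ term at each fixed context length. We do not claim such an identity for the softmax-linear or self-attention classes of [1], to which only Theorem 3 applies.

Section II fixes the model. Section III treats token sources and Section IV treats Gaussian series. Section V works out examples, and the appendices contain the proofs.

## II. Problem Setup

### A. Data generation process

Let $\mathcal D$ be a dictionary of $d\ge2$ tokens, and let $(Z_t)_{t\in\mathbb Z}$ be a stationary process on $\mathcal D$. Write $\pi(u)$ for the probability of a word $u$, and $\pi(a|c)=\pi(ca)/\pi(c)$.

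The next token has law $\mu(\cdot|x)$, where the kernel $\mu$ is defined for every left-infinite past $x$. For a word $u$, $\mu(u|x)$ is the probability that the continuation of $x$ starts with $u$. Let $[x]_k$ denote the last $k$ tokens of $x$, and set

$$v_k=\sup\Big\{\log\frac{\mu(a|x)}{\mu(a|y)}:\ a\in\mathcal D,\ [x]_k=[y]_k\Big\},\qquad V_k=\sum_{j\ge k}v_j,\qquad V=V_0 .$$

**Assumption 1.** The kernel $\mu$ is bounded away from zero, and $v_k\to0$.

The sequence $v_k$ is nonincreasing. A Markov source of order $r$ is one with $v_r=0$. The order of the source and the context length of the predictor are separate parameters.

### B. Supervised learning

At context length $\rho\ge0$, the training set $\mathbf S$ consists of $N$ independent copies of $(Z_{1-\rho},\dots,Z_T)$. It contains $n=NT$ windows $Z_{t-\rho}^t$, $1\le t\le T$. Let $\hat\pi(ca)$ be the fraction of windows equal to $ca$, and let $\hat\pi(c)=\sum_a\hat\pi(ca)$.

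A model $w$ specifies probabilities $p_w(a|c)$ for $c\in\mathcal D^\rho$. A learning algorithm is a kernel $P_{W|\mathbf S}$. The *count predictor*, with a fixed smoothing constant $\beta>0$, is

$$p_W(a|c)=\frac{n\hat\pi(ca)+\beta}{n\hat\pi(c)+d\beta}.$$

It is the smoothed empirical risk minimizer over all models with context length $\rho$.

### C. Generalization gap

With natural logarithms, the training loss, test loss and gap are

$$\hat{\mathcal L}(\mathbf S,w)=-\sum_{c,a}\hat\pi(ca)\log p_w(a|c),\qquad \mathcal L(w)=-\sum_{c,a}\pi(ca)\log p_w(a|c),\qquad \mathrm{gen}=\mathcal L-\hat{\mathcal L}.$$

The smallest possible test loss is $\mathcal L^*_\rho=H(Z_0|Z_{-\rho}^{-1})$.

**Definition 1 (Memory penalty).** For the count predictor, let $G_{\rho,T}$ be the limit of $n\,\mathbb E[\mathrm{gen}(\mathbf S,W)]$ as $N\to\infty$ with $T$ fixed. Let $G_\rho$ be its limit as $T\to\infty$, with $N\ge1$ arbitrary. The memory penalties are

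$$m_{\rho,T}=G_{\rho,T}-d^\rho(d-1),\qquad m_\rho=G_\rho-d^\rho(d-1).$$

Lemma 1 below establishes these limits. It also shows that $G_{\rho,1}=d^\rho(d-1)$, the number of parameters. Since the windows are independent when $T=1$, the penalty isolates the effect of dependence between training examples. It can be negative. Sums over $\rho$ are limits of partial sums.

## III. Sum Rules for the Generalization Gap

**Definition 2 (Loop mass).** For a word $u$, let $u^\infty=\cdots uuu$. The loop mass at period $t$ is

$$R_t=\sum_{u\in\mathcal D^t}\mu(u\,|\,u^\infty).$$

Each term is the probability that a phrase, having been repeated forever, is repeated once more. An i.i.d. source has $R_t=1$.

### A. The total penalty

**Theorem 1.** *Under Assumption 1, the following hold.*

*(i) For every $T\ge1$,*
$$\sum_{\rho\ge0}m_{\rho,T}=2\sum_{t=1}^{T-1}\Big(1-\frac tT\Big)(R_t-1).$$

*(ii) If $\sum_kkv_k<\infty$, then $\sum_t|R_t-1|<\infty$ and*
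$$\sum_{\rho\ge0}m_\rho=2\sum_{t\ge1}(R_t-1).\tag{2}$$

*(iii) There is a source with $d=4$ and $v_k=O(1/(k^2\log k))$ for which every $m_\rho$ is finite and both sides of (2) are $+\infty$.*

Part (i) needs no mixing assumption. In terms of the dynamical zeta function $\zeta(z)=\exp\sum_tR_tz^t/t$ [19], the total in (2) is twice the logarithmic derivative of $(1-z)\zeta(z)$ at $z=1^-$. The proof is in Appendix C.

*Proof sketch.* Let $S_t=Z_{t-k+1}^t$ be the history state of length $k$, and put

$$R_{t,k}=\sum_{c\in\mathcal D^k}\mathbb P(S_t=c\,|\,S_0=c),\qquad R_{t,0}=1.$$

By the chain rule, the gaps at context lengths below $k$ telescope into a sum of the $R_{t,k}$. A history that recurs after $t$ steps is a suffix of a $t$-periodic sequence, so $R_{t,k}\to R_t$ as $k\to\infty$. The main step is to exchange this limit with the sum over $t$, although $R_{t,k}$ has $d^k$ terms. A coupling bounds the error in each term relative to $\pi(c)$, which removes the dependence on $d^k$.

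The telescoping step is the following lemma, proved in Appendix B.

**Lemma 1.** *Under Assumption 1, $G_{\rho,T}$ exists and*
$$\sum_{\rho<k}m_{\rho,T}=M_{k,T}:=2\sum_{t=1}^{T-1}\Big(1-\frac tT\Big)(R_{t,k}-1).\tag{3}$$
*If $V<\infty$, then $G_\rho$ exists and*
$$\sum_{\rho<k}m_\rho=2\sum_{t\ge1}(R_{t,k}-1).\tag{4}$$
*Moreover, if the count predictor $W_\rho$ uses $\beta=d^{k-1-\rho}$, then for all $N$ and $T$,*
$$\sum_{\rho<k}\mathbb E[\mathrm{gen}(\mathbf S,W_\rho)]\le\frac{\log(1+n)}{n}\,\big(d^k-1+M_{k,T}\big).\tag{5}$$

**Corollary 1.** *(a) Consider an order-$r$ Markov source with positive transition probabilities, and let $P$ be the transition matrix of its length-$r$ history state. Then $m_\rho=0$ for $\rho\ge r$, and*
$$\sum_{\rho<r}m_\rho=2\sum_{\lambda\ne1}\frac{\lambda}{1-\lambda},\qquad\sum_{\rho<r}G_\rho=\sum_{\lambda\ne1}\frac{1+\lambda}{1-\lambda},\tag{6}$$
*where $\lambda$ runs over the eigenvalues of $P$ with algebraic multiplicity.*

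*(b) Consider a stationary hidden Markov source $\pi(u)=\nu A_{u_1}\cdots A_{u_t}\mathbf 1$ with entrywise positive matrices $A_a$. Then (2) holds, and $R_t$ is the sum of the spectral radii of the $d^t$ products $A_{u_1}\cdots A_{u_t}$.*

*(c) Two sources that satisfy the hypotheses of Theorem 1(ii) and are related by a sliding-block bijection of $\mathcal D^{\mathbb Z}$ have the same total penalty.*

The proof is in Appendix D. Spectral radii of such products also occur in cycle expansions of hidden Markov entropy [20].

Every term of the second sum in (6) has positive real part. A real eigenvalue $\lambda\ne1$ therefore forces $G_\rho\ge\frac1r\cdot\frac{1+\lambda}{1-\lambda}$ for some $\rho<r$. Thus a slow mode is charged only once, but it cannot be avoided at all context lengths. By (c), invertible preprocessing does not reduce the total either.

### B. Where the penalty is paid

**Theorem 2.** *For any $\bar m_0,\dots,\bar m_{r-1}\ge0$, there is an order-$r$ Markov source on $4^r$ tokens, with positive transition probabilities, such that $m_\rho=\bar m_\rho$ for all $\rho<r$.*

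In particular, $G_0,\dots,G_{r-1}$ can follow any pattern of increases and decreases. The proof is in Appendix E.

*Proof sketch.* Let $(x_t)$ be i.i.d. uniform signs. Let $(\xi_t)$ be an independent symmetric Markov chain on $\{\pm1\}$ with $\mathbb E[\xi_0\xi_t]=\lambda^{|t|}$. The *lag-$j$ source* emits

$$Z_t=(x_t,y_t),\qquad y_t=x_{t-j}\,\xi_t.\tag{7}$$

Windows of at most $j$ tokens reveal nothing about $\xi$, while contexts of $j+1$ tokens determine its state. The entire penalty falls at $\rho=j$. Products of such sources give all patterns.

**Remark 1.** In the lag-one source, any two tokens are independent, so a mixing time computed from single tokens equals one. Yet $m_1=2\lambda/(1-\lambda)$ is unbounded.

The same source limits mutual-information bounds. Take $N=1$ and the one-bit learner $W=\xi_1=x_0y_1$. It predicts $x_t$ uniformly and gives $y_t=Wx_{t-1}$ probability $3/4$. For every $T$, its expected gap tends to $\frac12\log3$ as $\lambda\to1$. Hence the mixing time in [1, Theorem 1] cannot be computed from single tokens when the source has order above one. We compare only with the history-state bound (1).

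### C. Finite-sample bounds for arbitrary algorithms

A *finite-state source* is a stationary process $(H_t,Z_t)$ in which the law of $(H_t,Z_t)$ given the past depends only on $H_{t-1}$. The state takes $h$ values, each with positive probability, and need not be observed. This covers Markov sources of any finite order and hidden Markov sources. Let $P$ be the transition matrix of $(H_t)$, and define the budget

$$K=\sum_{|t|<T}\Big(1-\frac{|t|}T\Big)\big(\operatorname{tr}P^{|t|}-1\big).$$

For the sources of Corollary 1(a), $K$ tends to the second sum in (6) as $T\to\infty$.

**Theorem 3.** *For every finite-state source and all $N,T$, there are numbers $\kappa_0,\kappa_1,\ldots\ge0$ with*
$$\sum_{\rho\ge0}\kappa_\rho\le K$$
*such that the following hold for every $\rho$ and every learning algorithm.*

*(a) If $\pi(a|c)\ge e^{-b}$ for all $a\in\mathcal D$ and $c\in\mathcal D^\rho$, then*
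$$\mathcal L_\rho^*-\mathbb E[\hat{\mathcal L}(\mathbf S,W)]\le\frac{(1+b)(\rho+1)I(\mathbf S;W)+7\kappa_\rho}{NT}.$$

*(b) If the model's logits are bounded by $B$, then*
$$\mathbb E[\mathrm{gen}(\mathbf S,W)]\le(2B+\log d)\,\frac{\sqrt{(\rho+1)I(\mathbf S;W)}+\sqrt{\kappa_0+\dots+\kappa_\rho}}{\sqrt{2NT}}.$$

The proof is in Appendix F.

*Proof sketch.* We compare each window with its conditional law given the state just before it. This is a martingale comparison, which costs $(\rho+1)I(\mathbf S;W)$ and involves no mixing. What remains is the error in the empirical law of the states, which does not depend on the algorithm. The chain rule for relative entropy splits this error among the context lengths.

The gap is the sum of the excess test loss $\mathcal L(W)-\mathcal L^*_\rho$ and the overfitting term $\mathcal L^*_\rho-\hat{\mathcal L}(\mathbf S,W)$. Part (a) bounds the second term. It limits how much slow mixing can help any family of learners to overfit, in total over all context lengths. The term $\kappa_\rho$ cannot be dropped: for the learner of Remark 1 at $\rho=1$, the left side tends to $\log(3/2)$, while $b=\log 4$ and $I(\mathbf S;W)=\log2$.

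**Remark 2 (Comparison with (1)).** For a Markov chain, let $\bar d(t)$ be the largest total variation distance between two rows of $P^t$, and let $\tau(\delta)=\min\{t:\bar d(t)\le\delta\}$. The parameter used in [1], [4] is $\inf_\delta\tau(\delta)\big(\frac{2-\delta}{1-\delta}\big)^2$.

The matrix $P^t$ acts on zero-sum row vectors with $\ell^1$ norm $\bar d(t)$, so $|\operatorname{tr}P^t-1|\le(h-1)\bar d(t)$. Also $\sum_{t\ge0}\bar d(t)\le\tau(\delta)/(1-\delta)$. Hence $K$ is at most $(h-1)/2$ times the parameter of the state chain.

Now take a positive Markov source of order $r$, with $1\le r\le\rho$ and $h=d^r$. Its state is a function of the length-$\rho$ history, so $K\le(h-1)\tilde\tau_{\min}/2$. That history retains each token for $\rho$ steps, so $\tilde\tau_{\min}\ge4\rho$. It follows that (b) is at least as tight as (1) whenever $I(\mathbf S;W)\ge6(h-1)$. The ratio of (b) to (1) tends to zero when $I(\mathbf S;W)/h$ and $\tilde\tau_{\min}/\rho$ both grow.

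## IV. Sum Rule for Linear Prediction

Let $(X_t)$ be a real, centered, stationary Gaussian process with $\mathbb E[X_tX_0]=\int_{-\pi}^{\pi}e^{it\omega}f(\omega)\frac{d\omega}{2\pi}$, and write

$$\log f(\omega)=g_0+2\sum_{t\ge1}g_t\cos t\omega .$$

A linear predictor with context length $\rho$ outputs the law $\mathcal N\big(\sum_{j=1}^\rho a_jX_{t-j},\sigma^2\big)$. It is trained by minimizing the empirical log-loss over a compact subset of $\mathbb R^\rho\times(0,\infty)$ that contains the population minimizer in its interior.

Define $G_\rho$ as in Definition 1. Independent windows give the value $\rho+1$, so the memory penalty is $m_\rho=G_\rho-(\rho+1)$.

**Theorem 4.** *If $\sum_tt|g_t|<\infty$, then every $G_\rho$ exists and*
$$\sum_{\rho\ge0}m_\rho=\sum_{t\ge1}t^2g_t^2+2\sum_{t\ge1}t\,g_{2t}=\frac1{4\pi}\int_{-\pi}^{\pi}\Big(\frac{f'}{f}\Big)^2d\omega+2\sum_{t\ge1}t\,g_{2t}.\tag{8}$$
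*For an autoregression of order $r$, $m_\rho=0$ for all $\rho\ge r$.*

The proof is in Appendix G.

*Proof sketch.* The gaps again telescope. Their sum over $\rho<k$ consists of two integrals of the Christoffel–Darboux kernel of $f$, along the diagonal and the antidiagonal. These equal $k^2$ and $k$ for white noise, which accounts for the parameter count. We evaluate both up to $o(1)$, and their constant terms give the two sums in (8).

**Remark 3.** The strong Szegő theorem [18, Ch. 6] says that the optimal test losses satisfy

$$\sum_{\rho\ge0}(\mathcal L^*_\rho-\mathcal L^*_\infty)=\frac12\sum_{t\ge1}t\,g_t^2.$$

Thus the $H^{1/2}$ seminorm of $\log f$ measures the total loss caused by truncating the context. By (8), its $H^1$ seminorm is the quadratic part of the total statistical cost of dependence.

## V. Examples

### A. A daily cycle

Let $X_t=\phi X_{t-s}+\varepsilon_t$, with Gaussian white noise $\varepsilon_t$, even $s$ and $|\phi|<1$. Windows of length at most $s$ are white. Summing the geometric series in (16) gives

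$$G_\rho=\frac{(\rho+1)(1+\phi^2)+2\phi\,\mathbf 1\{\rho\ge s/2\}}{1-\phi^2}\quad(\rho<s),\qquad G_\rho=\rho+1\quad(\rho\ge s).$$

The penalties add up to $\frac{s^2\phi^2}{1-\phi^2}+\frac{s\phi}{1-\phi}$. This agrees with (8), since the only nonzero $g_t$ with $t\ge1$ are $g_{ls}=\phi^l/l$.

For $s=24$ and $\phi=0.9$, the scaled gap rises from $G_0\approx9.5$ to $G_{23}\approx238$, and then drops to $G_{24}=25$. One more lag reduces it almost tenfold.

### B. Exact cancellation

Let $X_t=\varepsilon_t-\phi\varepsilon_{t-1}$ with $0<|\phi|<1$. Then $tg_t=-\phi^t$, and the total in (8) is zero. However, $m_0=2\phi^2/(1+\phi^2)^2>0$. At some longer context length, overlapping windows must therefore give a smaller gap than the same number of independent windows.

### C. Training on all positions of a window

The language-model experiment in [1] averages the loss over all positions of a window, and hence over context lengths $1,\dots,\rho$. With one count table per position, the memory penalty of this objective is $\frac1\rho\sum_{j=1}^\rho m_j$. Under Theorem 1(ii), this is $O(1/\rho)$. For these predictors, the first-order gap grows at long contexts because of the parameter count, while the contribution of dependence vanishes.

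## Appendices

### A. Periodic histories and a coupling estimate

Write $v_{j,k}=v_j+\dots+v_{j+k-1}$. If $[x]_j=[y]_j$ and $u$ has length $k$, then

$$\big|\log\mu(u|x)-\log\mu(u|y)\big|\le v_{j,k}.\tag{9}$$

Taking $j=0$ and averaging over $y$ gives $\mu(u|x)\le e^V\pi(u)$.

We use the coupling of Bressaud, Fernández and Galves [21]. Let $(Y_s)$ be the chain with $Y_0=0$ that moves from $j$ to $j+1$ with probability $e^{-v_j}$, and to $0$ otherwise.

The continuations of any two pasts can be coupled with $Y$ so that, at each time $s$, they agree in their last $Y_s$ tokens. To see this, suppose that the current pasts $x,y$ agree in their last $j=Y_s$ tokens. Both next-token laws dominate $e^{-v_j}\mu(\cdot|x)$. With probability $e^{-v_j}$, draw a common token from $\mu(\cdot|x)$ and increase $Y$. Otherwise draw from the residual laws and reset $Y$.

Put $q_s=\mathbb P(Y_s=0)$. Then $\mathbb P(Y_s=j)\le q_{s-j}$. If $V<\infty$, the chain never returns to $0$ with probability $e^{-V}$, so $\sum_sq_s=e^V$.

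**Lemma 2.** *Under Assumption 1, for $t\ge1$ and $k\ge0$,*
$$R_{t,k}=\sum_{u\in\mathcal D^t}\mathbb P\big(Z_1^t=u\,\big|\,S_0=[u^\infty]_k\big),\qquad\Big|\log\frac{R_{t,k}}{R_t}\Big|\le v_{k,t}.\tag{10}$$
*If $V<\infty$, then*
$$|R_{t,k}-R_t|\le e^VV_k,\qquad|R_{k+s,k}-1|\le e^V\sum_{j=0}^sq_{s-j}\,v_{j,k}\quad(s\ge1).\tag{11}$$

*Proof.* Suppose $S_0=c$ and $Z_1^t=u$. Then $S_t=c$ if and only if $c$ is a suffix of $cu$. By iteration, this holds if and only if $c=[u^\infty]_k$. This proves the identity in (10).

Each term of that identity is an average of $\mu(u|x)$ over pasts with $[x]_k=[u^\infty]_k$. So (9) gives the inequality in (10).

Both $R_{t,k}$ and $R_t$ are at most $\sum_ue^V\pi(u)=e^V$. The first bound in (11) then follows from $|y-y'|\le\max(y,y')\,|\log(y/y')|$.

For the second bound, given the past $x$ at time $0$, the probability of $S_{k+s}=c$ is $\mathbb E[\mu(c|xZ_1^s)]$. By the coupling and (9), its values at any two pasts differ by at most $e^V\pi(c)\,\mathbb E[v_{Y_s,k}]$. Both $\mathbb P(S_{k+s}=c|S_0=c)$ and $\pi(c)$ are averages of these values. Summing over $c$ gives $|R_{k+s,k}-1|\le e^V\mathbb E[v_{Y_s,k}]$. Finally, use $\mathbb P(Y_s=j)\le q_{s-j}$. ∎

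### B. Proof of Lemma 1

For $c\in\mathcal D^k$, let $\hat\pi(c)$ be its frequency among $T$ consecutive length-$k$ windows in each of the $N$ trajectories. By stationarity, its law does not depend on the starting position. Define

$$A_k(\epsilon)=\sum_{c\in\mathcal D^k}\operatorname{Cov}\big(\hat\pi(c),\log(\hat\pi(c)+\epsilon)\big),\qquad A_0=0.$$

Since $\mathrm{gen}=\sum_{c,a}(\hat\pi(ca)-\pi(ca))\log p_W(a|c)$,

$$\mathbb E[\mathrm{gen}]=A_{\rho+1}(\beta/n)-A_\rho(d\beta/n).\tag{12}$$

Expanding the variances over pairs of positions gives

$$n\sum_{c\in\mathcal D^k}\frac{\operatorname{Var}\hat\pi(c)}{\pi(c)}=\sum_{|t|<T}\Big(1-\frac{|t|}T\Big)\sum_c\frac{\mathbb P(S_0=S_t=c)-\pi(c)^2}{\pi(c)}=d^k-1+M_{k,T}.\tag{13}$$

*The finite-sample bound.* With $\beta=d^{k-1-\rho}$, the sum of (12) over $\rho<k$ telescopes to $A_k(1/n)$. By concavity, the slope of $\log(\cdot+1/n)$ between $p>0$ and any $x\ge0$ is at most $\log(1+np)/p$. Each covariance is therefore at most $\log(1+n)\operatorname{Var}\hat\pi(c)/\pi(c)$. With (13), this proves (5).

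*Third moments.* In both asymptotic regimes, $\mathbb E|\hat\pi(c)-\pi(c)|^3=O(n^{-3/2})$. For fixed $T$, this follows from Hoeffding's inequality across trajectories.

When $V<\infty$, consider the Doob martingale of the number of occurrences of $c$. In each trajectory, first reveal the past up to time $0$, and then reveal one token at a time. By the coupling, the expected number of later occurrences differs between any two pasts by at most $\sum_s\mathbb P(Y_s<k)\le ke^V$. There are thus at most $2n$ increments, each bounded by $1+ke^V$. Azuma's inequality gives the claim uniformly in $N$ and $T$.

*The limits.* Fix $p>0$, and let $\epsilon$ be a positive constant times $1/n$. Uniformly in $x\in[0,1]$,

$$\log(x+\epsilon)-\log(p+\epsilon)=\frac{x-p}{p+\epsilon}+O\big((x-p)^2\log n\big).$$

For $x\ge p/2$ this is Taylor's theorem. For $x<p/2$ it holds because all terms are $O(\log n)$ and $(x-p)^2\ge p^2/4$.

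Multiply by $x-p$, substitute $x=\hat\pi(c)$ and $p=\pi(c)$, and take expectations. By (13),

$$nA_k(\epsilon)=d^k-1+M_{k,T}+O(n^{-1/2}\log n).$$

With (12), this gives $m_{\rho,T}=M_{\rho+1,T}-M_{\rho,T}$, and hence (3).

If $V<\infty$, then (11) gives $\sum_{t>k}|R_{t,k}-1|\le e^{2V}kV$. So $M_{k,T}$ converges to the right side of (4) as $T\to\infty$. ∎

### C. Proof of Theorem 1

*Part (i).* For fixed $t$, (10) and $v_k\to0$ give $R_{t,k}\to R_t$. Let $k\to\infty$ in the finite sum (3).

*A common estimate for (ii) and (iii).* We show that $v_k=o(k^{-2})$ implies

$$\sum_{\rho<k}m_\rho=2\sum_{t=1}^{2k}(R_t-1)+o(1).\tag{14}$$

In this case $V_k=o(1/k)$. By the first bound in (11),

$$\sum_{t\le2k}|R_{t,k}-R_t|\le2ke^VV_k\to0 .$$

If $i+j>k$, then $j\ge k/2$ or $i>k/2$. So the second bound in (11) gives

$$\sum_{t>2k}|R_{t,k}-1|\le e^V\sum_{i+j>k}q_i\,v_{j,k}\le e^{2V}kV_{\lceil k/2\rceil}+e^V\Big(\sum_{i>k/2}q_i\Big)\sum_{j<k}V_j .$$

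The first term tends to zero, and $\sum_{j<k}V_j=O(\log k)$. It remains to bound the tail of $q$.

Let $\theta_j$ be the probability that $Y$ first returns to $0$ at time $j$. Then $\theta_j\le v_{j-1}$ and $\sum_j\theta_j=1-e^{-V}$. The sequence $q$ is the sum of the convolution powers of $\theta$. Since the square root is subadditive,

$$\sum_i\sqrt i\,q_i\le\sum_{l\ge1}l\,(1-e^{-V})^{l-1}\sum_j\sqrt j\,\theta_j<\infty .$$

Hence $\sum_{i>k/2}q_i=O(k^{-1/2})$, and the second term also tends to zero. Now (14) follows from (4).

*Part (ii).* Since $v_k$ is nonincreasing, $\sum_k kv_k<\infty$ implies $v_k=o(k^{-2})$. It also implies $\sum_jV_j<\infty$. Apply (11) with $k=\lfloor t/2\rfloor$ and $s=\lceil t/2\rceil$:

$$|R_t-1|\le e^VV_{\lfloor t/2\rfloor}+e^V\sum_{j\le\lceil t/2\rceil}q_{\lceil t/2\rceil-j}V_j .$$

The right side is summable over $t$. Letting $k\to\infty$ in (14) proves (2).

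*Part (iii).* A word is *primitive* if it is not a power of a shorter word. Let the tokens be pairs $(x_i,y_i)\in\{\pm1\}^2$. Set $\chi_s(i)=1$ if $(x_j)_{j<i}$ ends in $uuu$ for a primitive word $u$ of length $s$, and $\chi_s(i)=0$ otherwise. Define

$$\mu\big((x_i,y_i)\,\big|\,\text{past}\big)=\frac14\Big(1+\sum_{s\ge1}\epsilon_s\,\chi_s(i)\,y_iy_{i-s}\Big),\qquad\epsilon_s=\frac1{8s^2\log(s+1)} .$$

When the first coordinate has been repeating with period $s$, the second coordinate slightly prefers to copy at lag $s$. Since $\sum_s\epsilon_s<1/2$, the kernel is continuous and at least $1/8$. A stationary process with this kernel exists by compactness.

At any position, two lengths $s<s'\le2s$ cannot both have $\chi=1$. Otherwise the suffix of length $3s\ge s+s'$ would have periods $s$ and $s'$. By the Fine–Wilf theorem [22], it would then have period $\gcd(s,s')$. This contradicts the primitivity of its last $s'$ letters.

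Two pasts with the same last $k$ tokens give the same terms for $s\le k/3$. Beyond that, each past has at most one nonzero term in each interval $(2^lk/3,\,2^{l+1}k/3]$. Hence $v_k=O(1/(k^2\log k))$. In particular, every $m_\rho$ is finite and (14) applies.

Now let $x$ and $y$ be independent, uniformly random $t$-periodic sign sequences. Then

$$R_t=\mathbb E\prod_{i=1}^t\Big(1+\sum_s\epsilon_s\,\chi_s(i)\,y_iy_{i-s}\Big).$$

Expand the product. Its coefficients are nonnegative, and every monomial in $y$ has mean $0$ or $1$. Keep only the constant term and the first-order terms with $s=t$, for which $y_iy_{i-t}=1$.

At most $\sum_{1\le s\le t/2}2^s\le2^{t-1}$ binary words of length $t$ fail to be primitive, so $\mathbb E\chi_t(i)\ge1/2$. Therefore $R_t\ge1+t\epsilon_t/2$. Since $\sum_tt\epsilon_t=\infty$, the right side of (2) is $+\infty$. By (14), so is the left side. ∎

### D. Proof of Corollary 1

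(a) Since $v_r=0$, (10) gives $R_{t,k}=R_t=R_{t,r}=\operatorname{tr}P^t$ for $k\ge r$. By (4), $m_\rho=0$ for $\rho\ge r$.

The matrix $P^r$ is positive, so $1$ is a simple eigenvalue of $P$ and the other $d^r-1$ eigenvalues lie in the open unit disc. Summing $R_t-1=\sum_{\lambda\ne1}\lambda^t$ proves the first identity. Adding $\sum_{\rho<r}d^\rho(d-1)=d^r-1$ proves the second.

(b) Under Assumption 1, $\pi(u^{j+1})/\pi(u^j)$ is an average of $\mu(u|x)$ over pasts ending in $u^j$. By (9), it converges to $\mu(u|u^\infty)$. Thus

$$\mu(u|u^\infty)=\lim_{j\to\infty}\pi(u^j)^{1/j}.\tag{15}$$

Positive matrices strictly contract Hilbert's projective metric [23, Ch. 3]. So $\mu(a|x)=\lim_k\pi(a|[x]_k)$ exists, is bounded away from zero, and has geometrically decaying $v_k$. By the Perron–Frobenius theorem, the limit in (15) is the spectral radius of $A_{u_1}\cdots A_{u_t}$.

(c) The code permutes the $t$-periodic sequences, say by $u\mapsto u'$, and its inverse is also a sliding-block code. Hence, for some fixed $l$ and all $j$, we have $\pi(u^{j+l})\le\pi'(u'^{\,j})$ and $\pi'(u'^{\,j+l})\le\pi(u^j)$. By (15), the two sources have the same loop masses. ∎

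### E. Proof of Theorem 2

For $0\le\lambda<1$, the lag-$j$ source (7) has kernel $\frac14(1+\lambda\xi_t\xi_{t-1})$, where $\xi_t=x_{t-j}y_t$. It is positive and Markov of order $j+1$. We compute its $R_{t,k}$.

If $k\ge j+1$, then $R_{t,k}=R_t$. For each $t$-periodic $x$, the map $y\mapsto\xi$ is a bijection of the $t$-periodic sign sequences. Therefore

$$R_t=\sum_{\xi\ t\text{-periodic}}\ \prod_{i=1}^t\frac{1+\lambda\xi_i\xi_{i-1}}2=1+\lambda^t .$$

If $k\le j$, the $y$-coordinates of $S_0$ are multiplied by distinct signs $x_i$ with $i\le-j$. These signs occur neither in the $x$-coordinates of $S_0$ nor in $Z_1^t$. So the $y$-coordinates of $S_0$ are independent of those variables jointly, and can be dropped from the conditioning in (10). Summing (10) over the $y$-coordinates of $u$ then leaves $2^{-t}$ for each choice of its $x$-coordinates. Hence $R_{t,k}=1$.

Now run independent lag-$j$ sources side by side, for $j=0,\dots,r-1$, with parameters $\lambda_j$. By its definition, $R_{t,k}$ is multiplicative over independent coordinates. Thus $R_{t,k}=\prod_{j<k}(1+\lambda_j^t)$ for $k\le r$. By (4),

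$$m_\rho=2\sum_{t\ge1}\lambda_\rho^t\prod_{j<\rho}(1+\lambda_j^t),\qquad\rho<r .$$

For fixed $\lambda_0,\dots,\lambda_{\rho-1}$, this increases continuously from $0$ to $\infty$ as $\lambda_\rho$ runs over $[0,1)$. Choose $\lambda_0,\lambda_1,\dots$ in turn so that $m_\rho=\bar m_\rho$. ∎

### F. Proof of Theorem 3

*The budget.* Let $\nu$ be the law of $H_0$. Let $\hat\nu$ be the empirical law of the $n$ states $H_{t-\rho-1}$ that precede the training windows. By stationarity, the distribution of $\hat\nu$ does not depend on $\rho$. For $u\in\mathcal D^k$, put

$$\bar\pi(u)=\sum_s\hat\nu(s)\,\mathbb P(Z_1^k=u\,|\,H_0=s),\qquad D_k=\mathbb E\sum_{u\in\mathcal D^k}\bar\pi(u)\log\frac{\bar\pi(u)}{\pi(u)} .$$

Since $\sum_a\bar\pi(ca)=\bar\pi(c)$, the chain rule gives

$$\kappa_\rho:=n(D_{\rho+1}-D_\rho)=n\,\mathbb E\sum_{c\in\mathcal D^\rho}\bar\pi(c)\,D\big(\bar\pi(\cdot|c)\,\|\,\pi(\cdot|c)\big)\ge0 .$$

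The same channel maps $\hat\nu$ to $\bar\pi$ and $\nu$ to $\pi$. By data processing and the computation in (13),

$$\sum_{\rho<k}\kappa_\rho=nD_k\le n\,\mathbb E\,D(\hat\nu\|\nu)\le n\,\mathbb E\,\chi^2(\hat\nu\|\nu)=K .$$

*An inequality without mixing.* Suppose that functions $F_w$ on windows and $\Psi_w$ on states satisfy

$$\log\mathbb E\big[e^{F_w(Z_1^{\rho+1})}\,\big|\,H_0=s\big]\le\Psi_w(s)\quad\text{for all }w,s.$$

For $0\le j\le\rho$, let $U_j(w)$ be the sum of $F_w(Z_{t-\rho}^t)-\Psi_w(H_{t-\rho-1})$ over all trajectories and all $t\in\{1,\dots,T\}$ with $t\equiv j\pmod{\rho+1}$.

The windows in one class are disjoint, so successive conditioning gives $\mathbb E\,e^{U_j(w)}\le1$. By convexity, $\mathbb E\exp\big(\frac1{\rho+1}\sum_jU_j(w)\big)\le1$.

Apply the Donsker–Varadhan inequality to the joint law of the states, the tokens and $W$. Given $\mathbf S$, the model is independent of the states, so the relevant mutual information is $I(\mathbf S;W)$. Writing $\langle\cdot,\cdot\rangle$ for integration, we obtain

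$$\mathbb E\langle\hat\pi,F_W\rangle\le\mathbb E\langle\hat\nu,\Psi_W\rangle+\frac{(\rho+1)I(\mathbf S;W)}{n}.\tag{$*$}$$

*Part (a).* We may assume $\mathbb E\hat{\mathcal L}<\infty$. Take $\alpha=1/(1+b)$ and

$$F_w(ca)=\alpha\log\frac{p_w(a|c)}{\pi(a|c)},\qquad\Psi_w(s)=\mathbb E[e^{F_w}\,|\,H_0=s]-1 .$$

The left side of $(*)$ is $\alpha(\mathcal L^*_\rho-\mathbb E\hat{\mathcal L})$. Also $\langle\hat\nu,\Psi_w\rangle=\langle\bar\pi,e^{F_w}\rangle-1$.

Fix $c$ with $\bar\pi(c)>0$. Abbreviate $\pi_a=\pi(a|c)$, $x_a=\bar\pi(a|c)/\pi_a\le e^b$ and $y_a=p_w(a|c)/\pi_a$. The weighted AM–GM inequality gives $x_ay_a^\alpha\le\alpha y_a+(1-\alpha)x_a^{1+1/b}$. Since $\sum_a\pi_ay_a=1$,

$$\sum_a\pi_ax_ay_a^\alpha-1\le(1-\alpha)\Big(\sum_a\pi_ax_a^{1+1/b}-1\Big).$$

For $0\le x\le e^b$,

$$x^{1+1/b}-1-\Big(1+\frac1b\Big)(x-1)\le\frac eb\Big(1+\frac1b\Big)(x\log x-x+1).$$

Indeed, both sides vanish with their first derivatives at $x=1$, and their second derivatives are ordered because $x^{1/b}\le e$.

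We have $\sum_a\pi_ax_a=1$ and $(1-\alpha)/b=\alpha$. Hence, for every $w$,

$$\sum_a\pi_ax_ay_a^\alpha-1\le\alpha\,e\Big(1+\frac1b\Big)D\big(\bar\pi(\cdot|c)\,\|\,\pi(\cdot|c)\big).$$

As $b\ge\log2$, we have $e(1+1/b)<7$. Averaging over $c$ gives $\mathbb E\langle\hat\nu,\Psi_W\rangle\le7\alpha\kappa_\rho/n$. Substitute this in $(*)$ and divide by $\alpha$.

*Part (b).* The loss $\ell_w(ca)=-\log p_w(a|c)$ lies in $[0,L]$, where $L=2B+\log d$. By Hoeffding's lemma, for any $\alpha>0$ we may take $F_w=-\alpha\ell_w$ and $\Psi_w(s)=-\alpha\mathbb E[\ell_w|H_0=s]+\alpha^2L^2/8$. Optimizing $(*)$ over $\alpha$ gives

$$\mathbb E\langle\bar\pi-\hat\pi,\ell_W\rangle\le L\sqrt{(\rho+1)I(\mathbf S;W)/(2n)} .$$

By the Pinsker and Jensen inequalities, $\mathbb E\langle\pi-\bar\pi,\ell_W\rangle\le L\sqrt{D_{\rho+1}/2}$. Add the two bounds and use $nD_{\rho+1}=\kappa_0+\dots+\kappa_\rho$. ∎

### G. Proof of Theorem 4

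All integrals are over $z=e^{i\omega}$ with respect to $d\omega/2\pi$.

*Step 1: telescoping.* Let $\Sigma_k$ be the covariance matrix of a length-$k$ window, $\hat\Sigma_k$ the empirical second-moment matrix, and $\Delta_k=\hat\Sigma_k-\Sigma_k$. For the fitted model, put $\mathbf b=(-a_\rho,\dots,-a_1,1)^\top/\sigma$. Then

$$\mathrm{gen}=-\tfrac12\operatorname{tr}\big(\Delta_{\rho+1}\mathbf b\mathbf b^\top\big).$$

When $\|\Delta_{\rho+1}\|$ is below a small constant, the unconstrained minimizer is feasible. The block-inverse formula then gives $\mathbf b\mathbf b^\top=\hat\Sigma_{\rho+1}^{-1}-(\hat\Sigma_\rho^{-1}\oplus0)$, where $\hat\Sigma_\rho$ is the upper-left block. Expanding the inverses,

$$\mathrm{gen}=(\text{a linear function of }\Delta_{\rho+1})+\tfrac12\operatorname{tr}\big[(\Sigma_{\rho+1}^{-1}\Delta_{\rho+1})^2\big]-\tfrac12\operatorname{tr}\big[(\Sigma_\rho^{-1}\Delta_\rho)^2\big]+O(\|\Delta_{\rho+1}\|^3).$$

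This also holds for larger $\|\Delta_{\rho+1}\|$, because $\mathbf b$ is bounded. The linear term has mean zero. The entries of $\Delta_{\rho+1}$ are centered Gaussian quadratic forms with variance $O(1/n)$, since $f$ is bounded. By the equivalence of moments for such forms, $\mathbb E\|\Delta_{\rho+1}\|^3=O(n^{-3/2})$.

Let $C_t$ be the lag-$t$ cross-covariance matrix of the whitened length-$k$ windows. Isserlis' formula gives

$$n\,\mathbb E\operatorname{tr}\big[(\Sigma_k^{-1}\Delta_k)^2\big]=\sum_{|t|<T}\Big(1-\frac{|t|}T\Big)\big[(\operatorname{tr}C_t)^2+\operatorname{tr}(C_t^2)\big].$$

For $T=1$ this equals $k^2+k$, which yields the baseline $\rho+1$. The covariances are square-summable, so letting $T\to\infty$ shows that $G_\rho$ exists and

$$\sum_{\rho<k}G_\rho=\frac12\sum_{t\in\mathbb Z}\big[(\operatorname{tr}C_t)^2+\operatorname{tr}(C_t^2)\big].\tag{16}$$

Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials for the weight $f$. Their coefficients are real because $f$ is even. Whitening by Gram–Schmidt gives $(C_t)_{ij}=\int z^t\varphi_i\overline{\varphi_j}f$. By Parseval's identity,

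$$\sum_{\rho<k}G_\rho=\tfrac12\big(J_k+\tilde J_k\big),\qquad J_k=\int f^2\Big(\sum_{j<k}|\varphi_j|^2\Big)^2,\qquad\tilde J_k=\int f^2\Big|\sum_{j<k}\varphi_j^2\Big|^2.\tag{17}$$

*Step 2: orthogonal polynomials.* Let $\Phi_k$ be the monic orthogonal polynomials, and write $p^*(z)=z^kp(1/z)$ for a real polynomial of degree $k$. We use four standard facts from [18, Secs. 1.5, 1.7, 2.2, 2.4, 5.2].

1. *Szegő recursion.* There are $\alpha_k\in(-1,1)$ with $\Phi_{k+1}^*=\Phi_k^*-\alpha_kz\Phi_k$ and $\|\Phi_{k+1}\|_{L^2(f)}^2=(1-\alpha_k^2)\|\Phi_k\|_{L^2(f)}^2$. The polynomial $\Phi_k^*$ has no zeros in the closed unit disc.
2. *Christoffel–Darboux formula.*
$$\sum_{j<k}\varphi_j(z)\overline{\varphi_j(z')}=\frac{\varphi_k^*(z)\overline{\varphi_k^*(z')}-\varphi_k(z)\overline{\varphi_k(z')}}{1-z\overline{z'}} .$$
3. *Szegő asymptotics.* In the open disc, $\varphi_k^*\to1/\mathsf D$, where $\mathsf D(z)=\exp\big(g_0/2+\sum_{t\ge1}g_tz^t\big)$. On the circle, $|\mathsf D|^2=f$.
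4. *Baxter's theorem.* If $\sum_tt|g_t|<\infty$, then $\sum_k(k+1)|\alpha_k|<\infty$.

On the circle $|\Phi_k|=|\Phi_k^*|$, so facts 1 and 4 bound the $\Phi_k^*$ uniformly. Hence $\|\Phi^*_{k+1}-\Phi_k^*\|_\infty=O(|\alpha_k|)$. By Bernstein's inequality, the derivative of this difference is $O((k+1)|\alpha_k|)$.

Therefore $\varphi_k^*\to1/\mathsf D$ in $C^1$ of the circle, and the uniform error is $O(\sum_{j\ge k}|\alpha_j|)=o(1/k)$. In particular,

$$f|\varphi_k^*|^2=1+o(1/k)\quad\text{uniformly}.\tag{18}$$

The function $Q_k=\varphi_k/\varphi_k^*$ is analytic on the closed disc and unimodular on the circle. Write $Q_k(e^{i\omega})=e^{i\Theta_k(\omega)}$, so that $\Theta_k=k\omega-2\arg\varphi_k^*$. The $C^1$ convergence gives

$$\Theta_k'=k+\eta+o(1)\quad\text{uniformly},\qquad\eta(\omega)=2\sum_{t\ge1}tg_t\cos t\omega.\tag{19}$$

*Step 3: the diagonal.* Letting $z'\to z$ in fact 2 gives $\sum_{j<k}|\varphi_j|^2=|\varphi_k^*|^2\Theta_k'$. By (18) and (19), the function $\eta_k=f\sum_{j<k}|\varphi_j|^2-k$ converges uniformly to $\eta$. By orthonormality, $\int\eta_k=0$ exactly. Thus

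$$J_k=k^2+\int\eta_k^2=k^2+2\sum_{t\ge1}t^2g_t^2+o(1).\tag{20}$$

*Step 4: the antidiagonal.* Taking $z'=\bar z$ in fact 2 gives

$$\sum_{j<k}\varphi_j^2=(\varphi_k^*)^2\,\frac{1-Q_k^2}{1-z^2}.$$

Let $\mathsf u=\operatorname{Re}(1-Q_k^2)$, which is harmonic on the closed disc. On the circle,

$$\Big|\frac{1-Q_k^2}{1-z^2}\Big|^2=\frac12\Big(\frac{\mathsf u}{|1-z|^2}+\frac{\mathsf u}{|1+z|^2}\Big),$$

because $|1-Q_k^2|^2=2\mathsf u$ and $|1-z|^2+|1+z|^2=4$.

The coefficients are real, so $Q_k(\pm1)^2=1$. Thus $\mathsf u$ vanishes to second order along the circle at $\pm1$. Since $|z-x|^2\ge x|z-1|^2$ for $0<x<1$, Poisson's formula and dominated convergence give

$$\int\frac{\mathsf u}{|1-z|^2}=\lim_{x\uparrow1}\frac{1-Q_k(x)^2}{1-x^2}=\frac{Q_k'(1)}{Q_k(1)}=\Theta_k'(0).$$

In the same way, $\int\mathsf u/|1+z|^2=\Theta_k'(\pi)$. By (18) and (19),

$$\tilde J_k=\big(1+o(1/k)\big)\frac{\Theta_k'(0)+\Theta_k'(\pi)}2=k+4\sum_{t\ge1}t\,g_{2t}+o(1).\tag{21}$$

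Substitute (20) and (21) into (17), and subtract $\sum_{\rho<k}(\rho+1)=(k^2+k)/2$. This proves the first equality in (8). The second is Parseval's identity for $(\log f)'$.

For an autoregression of order $r$, $\varphi_k^*=1/\mathsf D$ for all $k\ge r$. The error terms in (18)–(21) then vanish, so $m_\rho=0$ for $\rho\ge r$. ∎
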